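# Closed-form tests of log-linear models generated by events

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a log-linear model can be tested in closed form against a larger one. The hypothesis is any model generated by events that separate the cells, and the alternative is any larger log-linear model with an integer design. Neither model is assumed to be decomposable or to have an explicit estimate.

Three notions of closed form turn out to be equivalent: the ratio of the maximum likelihood estimates is rational, the exact conditional distribution is a hypergeometric term, and the ratio of the conjugate normalizing constants is a hypergeometric term. They hold precisely when the alternative is also generated by events and both models can be extended to a common model by steps, each of which is Fisher's exact test in a 2×2 table of events.

Within this class, Fisher's test is the only closed-form test with one degree of freedom. The detour through a larger model cannot always be avoided, even when both models are decomposable. For hierarchical models with all main effects we obtain a combinatorial criterion.

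**Key words:** log-linear model, exact test, Bayes factor, partitioning of tests, context specific independence, decomposable model, model selection.

## 1 Introduction

Model selection proceeds by comparing models, and a comparison may be explicit even when neither model can be fitted explicitly. This paper asks which comparisons are explicit.

The known constructions come from conditional independence. Lancaster (1949) split the test of independence into 2×2 tests. For decomposable graphical models, Sundberg (1975) found the distribution of the margins and partitioned the tests. Frydenberg and Lauritzen (1989) joined nested models of this kind by chains of single edges, and Dawid and Lauritzen (1993) obtained explicit marginal likelihoods. Collapsibility localizes inference in some non-decomposable models, see Asmussen and Edwards (1983) and Hara *et al.* (2012).

Eriksen (2005) replaced variables by events. He found the estimate and its distribution for a large class of decomposable log-linear models. His example 4.1 leads to Fisher's exact test in a 2×2 table of events, and he proposed this as the basic step of a model search.

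Converse results have concerned a single model, i.e. a test against the saturated model. Huh (2014) and Duarte *et al.* (2021), following Kapranov (1991), showed that a rational estimate is a product of powers of linear forms. The models with a rational estimate were identified by Geiger *et al.* (2006) among graphical models, and by Coons and Sullivant (2021) among two-way quasi independence models. Mano (2025) relates rational estimates to exact conditional sampling. We know of no earlier converse for a general alternative.

We prove that Eriksen's step accounts for every closed-form test of a model generated by separating events against a larger log-linear model with integer design. It must, however, be used in both directions, since the analogue of the Frydenberg–Lauritzen chain fails for decomposable log-linear models.

## 2 Preliminaries and notation

We begin with a comparison of two models that are not decomposable.

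**Example 2.1.** Consider binary variables $X_1,\dots,X_5$ and the graphical model with edges $12,23,34,41,15$. Because of the four-cycle, its estimate is not rational. Put
$$s=\{X_1=0\},\qquad a=\{X_1=X_2=0\},\qquad b=\{X_1=X_5=0\}.$$
The counts of these events are determined by the sufficient margins, and $a$ and $b$ are independent given $s$. If we add a parameter for their intersection, the exact test of that parameter is Fisher's test in the table that $a$ and $b$ cut out of $s$. ■

The terminology of pavings is taken from Eriksen (2005).

**Definition 2.1.** Let $\Omega$ be a finite set of **cells**. An **event** is a subset of $\Omega$, and $a\wedge b$ denotes intersection. A **paving** $\mathcal A$ is a set of events, and $L(\mathcal A)$ is the space spanned by their indicators and the constants. Pavings with the same space are identified. An event $c$ is **marginal** in $\mathcal A$ if $1_c\in L(\mathcal A)$.

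Throughout, pavings are assumed to be **separating**: any two cells are distinguished by some event of the paving.

A **design space** is a space $L\subseteq\mathbb R^\Omega$ that contains the constants and is spanned by integer-valued functions. We fix positive weights $w(\omega)$, usually equal to 1, and define the **log-linear model**
$$M(L)=\{w\exp(u)\mid u\in L\},\qquad M(\mathcal A)=M(L(\mathcal A)).\qquad\square$$

For vectors indexed by $\Omega$ we write
$$n(u)=\sum_\omega n(\omega)u(\omega),\quad n(c)=n(1_c),\quad m(u\mid c)=\frac{m(u1_c)}{m(c)},\quad m^d=\prod_\omega m(\omega)^{d(\omega)}.$$
The margin $n_L$ is the functional $u\mapsto n(u)$ on $L$.

The data $N$ are independent Poisson counts with mean in $M(L)$. For a positive table $n$, the maximum likelihood estimate is the unique $\hat m\in M(L)$ with $\hat m_L=n_L$. It is analytic in $n$ and homogeneous of degree one. Multinomial sampling gives the same estimates and conditional tests.

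### 2.1 Comparison of two models

Let $L_0\subseteq L_1$ be design spaces with estimates $\hat m_0,\hat m_1$. For $i=0,1$ put
$$Z_i(n)=\sum_{n':\,n'_{L_i}=n_{L_i}}\ \prod_\omega\frac{w(\omega)^{n'(\omega)}}{n'(\omega)!},\qquad G_i(n)=\int_{L_i}m^n e^{-m(\Omega)}\,du .$$
The sum is over nonnegative integer tables. In the integral, $m=w\exp(u)$ and $n$ is positive. Define
$$\psi=\hat m_1/\hat m_0,\qquad K=Z_1/Z_0,\qquad G=G_1/G_0 .$$

The deviance is $2\sum_\omega n(\omega)\log\psi(n)(\omega)$. The exact test uses the null distribution $K(n)=P(N_{L_1}=n_{L_1}\mid N_{L_0}=n_{L_0})$. For the conjugate priors of Diaconis and Ylvisaker (1979) with a common prior table $\alpha$, the Bayes factor is $G(n+\alpha)/G(\alpha)$.

**Definition 2.2.** A positive function $F$ on the positive integer tables is a **hypergeometric term** if for each cell $\omega$ there are nonzero polynomials $P,Q$ with $Q(n)F(n+1_{\{\omega\}})=P(n)F(n)$. □

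This is the usual notion in the theory of summation (Petkovšek *et al.* 1996). It covers all ratios of factorials of integer linear forms.

**Definition 2.3.** Marginal events $a,b,s$ of $\mathcal A$ form a **Fisher triple** if $a$ and $b$ are nonempty proper subsets of $s$ and
$$m(a\wedge b)\,m(s)=m(a)\,m(b),\qquad m\in M(\mathcal A).$$
The passage from $\mathcal A$ to $\mathcal A\cup\{a\wedge b\}$ is then a **Fisher step**. A paving is **reachable** from $\mathcal A$ if it is obtained by zero or more Fisher steps. □

For an integer function $\kappa$ on nonempty events, consider the formulas
$$\psi(n)(\omega)=\prod_{c\ni\omega}n(c)^{\kappa(c)},\qquad K(n)=\prod_c n(c)!^{-\kappa(c)},\qquad G(n)\propto\prod_c\Gamma(n(c))^{\kappa(c)}.\tag{1}$$
The second is understood for all nonnegative integer tables, and the other two for positive tables. The following proposition extends the calculation in Eriksen's example 4.1 to arbitrary pavings. It is proved in appendix A.1.

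**Proposition 2.1.** *A Fisher step raises the dimension by one. Put $a_1=a$, $a_2=s\setminus a$, $b_1=b$, $b_2=s\setminus b$ and $c_{ij}=a_i\wedge b_j$. Then (1) holds with $\kappa=1$ on $s$ and the four $c_{ij}$, with $\kappa=-1$ on $a_1,a_2,b_1,b_2$, and with $\kappa=0$ otherwise.*

## 3 Closed-form tests

We can now state the main theorem. Its proof occupies appendices A to C.

**Theorem 3.1.** *Let $\mathcal A$ be a separating paving, let $L_0=L(\mathcal A)$, and let $L_1\supseteq L_0$ be a design space. The following are equivalent.*

*(i) Every component of $\psi$ is a rational function of $n$.*

*(ii) $K$ is a hypergeometric term.*

*(iii) $G$ is a hypergeometric term.*

*(iv) $L_1=L(\mathcal B)$ for a paving $\mathcal B$, and some paving $\mathcal C$ is reachable from both $\mathcal A$ and $\mathcal B$.*

*When they hold, $\mathcal C$ may be any paving that is reachable from $\mathcal B$ and admits no further Fisher step. Moreover, (1) holds for a unique integer function $\kappa$ on the nonempty marginal events of $\mathcal B$, and $\sum_c\kappa(c)=\dim L_1-\dim L_0$.*

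We then say that the test has **closed form**. Its deviance is the sum of the 2×2 deviances from $\mathcal A$ to $\mathcal C$, minus the sum of those from $\mathcal B$ to $\mathcal C$. Its exact null distribution can be sampled without fitting either model. One makes a hypergeometric draw for each step from $\mathcal A$ to $\mathcal C$ and keeps the $\mathcal B$-margin.

The difficult implication is from (i) to (iv). After the alternative has been extended to $\mathcal C$, those linear factors of $\psi$ that are not margins of $\mathcal A$ turn out to be counts of events, each with exponent one. These events may overlap and be linearly dependent. We treat them as the cells of a new table, show that the hypothesis has a rational estimate there, and carry a Fisher step back from that table.

With one degree of freedom no detour is needed. The proof is in appendix D.1.

**Theorem 3.2.** *In the setting of theorem 3.1, suppose that $\dim L_1=\dim L_0+1$. Then the test has closed form if and only if $L_1$ is obtained from $\mathcal A$ by a single Fisher step.*

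**Example 3.1.** Test independence in a two-way table against an association term $\theta u_iv_j$, with nonconstant integer scores. The marginal events of the hypothesis are the unions of rows and the unions of columns. By theorem 3.2 the test has closed form exactly when both scores take only two values. ■

## 4 Partitioning of tests and model selection

If $\mathcal B$ is saturated, then $\mathcal C=\mathcal B$, so a closed-form goodness of fit test splits into Fisher steps. One might expect the same for any two nested decomposable models.

**Example 4.1.** Let $q\equiv1\pmod 4$ be a prime, choose $\iota\in\mathbb F_q$ with $\iota^2=-1$, and take $\Omega=\mathbb F_q\times\mathbb F_q$ and $w=1$. Let $t$ run through representatives of the cosets of $\{\pm1,\pm\iota\}$ in $\mathbb F_q^*$, and define the **blocks**
$$\{i,\ i+(1+\iota)t\}\times\{i+t,\ i+\iota t\},\qquad i\in\mathbb F_q .$$
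On a block, column minus row takes the values $\pm t,\pm\iota t$. Hence the $q(q-1)/4$ blocks partition the off-diagonal cells. The pair of rows of a block determines $t$ and $i$, and so does its pair of columns.

Let $\mathcal A$ consist of the rows and columns of the table. Let $\mathcal B$ consist of the diagonal cells and the two rows and two columns of each block. Then $M(\mathcal A)$ is independence, and $M(\mathcal B)\supseteq M(\mathcal A)$ is independence within each block.

Both pavings are decomposable in the sense of Eriksen (2005), and both estimates are rational. So the test has closed form. It has $(q-1)(3q-4)/4$ degrees of freedom, which is 11 for $q=5$. ■

**Theorem 4.1.** *In example 4.1, let $\mathcal A'$ be a paving with $L(\mathcal A)\subseteq L(\mathcal A')\subset L(\mathcal B)$ and dimension one less than that of $\mathcal B$. Then the test of $\mathcal A'$ against $\mathcal B$ does not have closed form. In particular $\mathcal A'$ is not decomposable, and $\mathcal B$ is not reachable from $\mathcal A$.*

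The proof is in appendix D.2. Suppose that independence holds. Backward elimination from the saturated model may remove the block interactions one at a time, each by a Fisher test of a true hypothesis. It then arrives at $\mathcal B$, with about $3q^2/4$ superfluous parameters, and no backward Fisher step retains the independence model.

We turn to hierarchical models for a finite set $V$ of variables, each with at least two levels, and $w=1$. Such a model is given by a class $\Delta$ of subsets of $V$ that is closed under taking subsets. We assume that $\Delta$ contains all singletons. Its paving consists of the events $\{\omega_F=x_F\}$ with $F\in\Delta$.

**Definition 4.1.** A **decomposition** of $U\subseteq V$ is a partition $U=U_1\cup U_0\cup U_2$ such that $U_0\in\Delta$, the sets $U_1,U_2$ are nonempty, and no member of $\Delta$ meets both of them. The set $U$ is **prime** for $\Delta$ if $U\notin\Delta$ and $U$ has no decomposition. □

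**Theorem 4.2.** *For hierarchical models $\Delta\subseteq\Delta'$ as above, the test has closed form if and only if $\Delta$ and $\Delta'$ contain the same subsets of $U$ whenever $U$ is prime for either of them.*

Sufficiency is classical. Necessity says that the classical decompositions give every closed-form test between such models. Both parts are proved in appendix D.3.

## 5 Concluding remarks

For nested models generated by separating events, likelihood ratio tests, exact conditional tests and conjugate Bayes factors have closed form in exactly the same cases. A search by Fisher steps can pass between any such pair, provided it may first enlarge the alternative.

Some cases lie outside our results. We have not treated non-nested pairs, or expressions involving radicals. If the hypothesis does not separate the cells or is not generated by events, other exact tests occur, such as McNemar's test and the test for Hardy–Weinberg equilibrium. We also leave open how large the common extension $\mathcal C$ must be.

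## A Properties of Fisher steps

### A.1 Proof of proposition 2.1

On $M(\mathcal A)$ we have $m(c_{11})m(c_{22})=m(c_{12})m(c_{21})>0$. Logarithmic differentiation in the direction $u\in L_0$ gives
$$\sum_{i,j}(-1)^{i+j}m(u\mid c_{ij})=0.\tag{2}$$
This fails for $u=1_{a\wedge b}$, so the dimension rises by one.

Let $m=\hat m_0(n)$. Then $m(c_{ij})=n(a_i)n(b_j)/n(s)$, and $n(c_{ij})-m(c_{ij})=(-1)^{i+j}k$ for some $k$. Multiply $m$ on each $c_{ij}$ by $n(c_{ij})/m(c_{ij})$. The result lies in $M(L_1)$ and fits the four counts, and by (2) its $L_0$-margin is unchanged. So it equals $\hat m_1(n)$, which gives the formula for $\psi$.

For a 2×2 table $(t_{ij})$ and $m\in M(\mathcal A)$,
$$\sum_{n:\ n(c_{ij})=t_{ij}}\ \prod_\omega\frac{m(\omega)^{n(\omega)}}{n(\omega)!}=e^{m(\Omega\setminus s)}\prod_{i,j}\frac{m(c_{ij})^{t_{ij}}}{t_{ij}!}.$$
The product $\prod m(c_{ij})^{t_{ij}}$ depends on $t$ only through its margins. Comparing coefficients in the parameters of $M(\mathcal A)$ shows that, given $N_{L_0}$, the table has probabilities proportional to $1/\prod t_{ij}!$ on all tables with the given margins. This is the hypergeometric distribution, as claimed for $K$.

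For $G$, let $U_0$ be spanned by the indicators of the $a_i,b_j$, and $U_1$ by those of the $c_{ij}$. Write $L_0=W\oplus U_0$, so that $L_1=W\oplus U_1$. Fix $m\in w\exp(W)$ and integrate over $U_0$ or $U_1$, using the masses $y_{ij}$ of the $c_{ij}$ as variables. Both integrals have the form
$$m^ne^{-m(\Omega\setminus s)}\prod_{i,j} m(c_{ij})^{-n(c_{ij})}\int\prod_{i,j} y_{ij}^{\,n(c_{ij})}e^{-y_{ij}},$$
with respect to Haar measure.

For $U_1$ the domain is all positive matrices, and the integral is $\prod\Gamma(n(c_{ij}))$. For $U_0$ it is the positive matrices of rank one. Parametrizing these by the total and the row and column proportions gives one gamma and two beta integrals, with product $\prod\Gamma(n(a_i))\prod\Gamma(n(b_j))/\Gamma(n(s))$ up to a constant. Integration over $W$ completes the proof. □

### A.2 The elementary implications in theorem 3.1

The ratios $\psi,K,G$ are multiplicative along nested models. Under (iv), proposition 2.1 therefore gives (1) and the formula for the dimension. Hence (i), (ii) and (iii) hold. Uniqueness of $\kappa$ is unique factorization of $\psi$, and lemma C.1 below shows that $\kappa$ is supported on marginal events of $\mathcal B$.

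Next we show that (ii) and (iii) each imply (i). Fix a positive integer table $n$ and put $\delta=1_{\{\omega\}}$. As $t\to\infty$ through the integers,
$$\frac{w(\omega)Z_i(tn-\delta)}{t\,Z_i(tn)}\to\hat m_i(n)(\omega),\qquad\frac{G_i(tn+\delta)}{t\,G_i(tn)}\to\hat m_i(n)(\omega).$$

The first ratio is the mean of $N(\omega)/t$ given the margin $tn_{L_i}$. By Stirling's formula, the conditional probability of $N=ty$ is proportional to $\exp\{-t\sum y\log(y/w)+O(\log t)\}$. Among nonnegative $y$ with margin $n_{L_i}$, the sum has the unique minimizer $\hat m_i(n)$. There are polynomially many tables with the given margin. Since $L_i$ is spanned by integer functions, some of them lie within bounded distance of $t\hat m_i(n)$. The first limit follows.

The second ratio is the mean of $m(\omega)$ under the density proportional to $(m^ne^{-m(\Omega)})^t$. Its limit follows by Laplace's method.

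Under (ii) or (iii), there are thus nonzero polynomials $P,Q$ such that $P(tn)/Q(tn)\to\psi(n)(\omega)$ whenever their leading homogeneous parts $P^*,Q^*$ are nonzero at $n$. The limit is finite and positive, so it equals $P^*(n)/Q^*(n)$. Homogeneity and continuity give (i). □

## B Factorization of event polynomials

Let $\mathcal A$ be a paving and $L\supseteq L(\mathcal A)$ a design space. List the indicators of $\mathcal A\cup\{\Omega\}$, followed by enough integer-valued functions to span $L$. Identify each cell with its vector of values, so that the elements of $L$ are linear forms.

The model $M(L)$ is parametrized by $m(\omega)=w(\omega)z^\omega$ with $z=(x,y)$ positive. The variables $x$ belong to the indicators, and $y$ is absent when $L=L(\mathcal A)$. For any function $u$ on $\Omega$ put
$$f_u=m(u)=\sum_\omega u(\omega)w(\omega)z^\omega\in\mathbb R[x,y^{\pm1}],\qquad f_c=f_{1_c}.$$
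This polynomial has degree at most one in each $x$-variable. Different cells give different monomials in $x$, so $f_u$ determines $u$.

Let $S(g)$ denote the set of exponents of $g$. Suppose that $f_u=gg'\ne0$. Then $g$ and $g'$ involve disjoint sets of $x$-variables. Their nonzero coefficients as polynomials in $x$ are monomials in $y$, since the products of these coefficients are. Consequently
$$\operatorname{supp}u=S(g)+S(g')\cong S(g)\times S(g'),$$
and every $v\in L$ is additive on this product. We call $v$ **constant along** $g$ if it is constant on $S(g)$.

**Lemma B.1.** *If $u,v\in L$ are linearly independent and $g$ divides both $f_u$ and $f_v$, then $u$ is constant along $g$.*

*Proof.* Write $f_u=gg'$ and $f_v=gg''$, and suppose that $u$ is not constant along $g$. For $\tau\in S(g'')$, the set $S(g)+\tau$ consists of cells, and $u$ does not vanish identically on it. Neither $g'$ nor $g''$ involves the $x$-variables of $g$, so $\tau\in S(g')$.

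Comparing coefficients gives $v=\rho(\tau)u$ on $S(g)+\tau$, with $\rho(\tau)\neq0$. Thus $v$ is not constant along $g$ either, and by symmetry $S(g')=S(g'')$. The increments of $u$ and $v$ along $S(g)$ do not depend on $\tau$, so $\rho$ is constant. Hence $v=\rho u$, a contradiction. □

**Lemma B.2.** *Let $L=L(\mathcal A)$, and let $c_{ij}$ be nonempty events such that the matrix $(m(c_{ij}))$ has rank one for all $m\in M(\mathcal A)$. Then $f_{c_{ij}}=\alpha_i\beta_j$, where the $\alpha_i$ and the $\beta_j$ are polynomials in two disjoint sets of variables. In particular $c_{ij}=S(\alpha_i)\times S(\beta_j)$.*

*Proof.* Let $\alpha$ be the first column of $(f_{c_{ij}})$ divided by the greatest common divisor of its entries. By unique factorization, each column is a polynomial multiple $\beta_j\alpha$. A variable common to some $\alpha_i$ and some $\beta_j$ would have degree at least two in $f_{c_{ij}}$. □

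Apply this to the four events $c_{ij}$ of a Fisher triple. We obtain
$$s=I\times J,\qquad a=I_1\times J,\qquad b=I\times J_1,\qquad |I|,|J|\ge2,\tag{3}$$
where every $m\in M(\mathcal A)$ has rank one on $s$ and every $u\in L(\mathcal A)$ is additive on $s$. Also, $f_a$ and $f_s$ share the factor $\beta_1+\beta_2$, which is not a monomial.

**Lemma B.3.** *Let $d\in\mathbb Z^\Omega$. Let $R\subset L$ be a finite set of pairwise non-proportional integer-valued functions with $d(r)\ne0$ for $r\in R$, and suppose that*
$$m^d=\mathrm{const}\cdot\prod_{r\in R}m(r)^{d(r)},\qquad m\in M(L).\tag{4}$$

*(a) There is a set $H$ of events such that $R=\{\kappa(c)1_c\mid c\in H\}$, with nonzero integers $\kappa(c)$.*

*If $L=L(\mathcal A)$, the following also hold for $s\in H$.*

*(b) $\sum_{c\in H,\,c\subseteq s}\kappa(c)d(c)=d(s)$. In particular $\kappa(s)=1$ if $s$ is minimal in $H$.*

*(c) If $s$ is not minimal in $H$, then $\mathcal A$ admits a Fisher step.*

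*Proof.* (a) An irreducible factor of $f_r$ that is not a monomial must cancel in (4), so it divides $f_{r'}$ for another $r'\in R$. By lemma B.1, $r$ is constant along every irreducible factor of $f_r$. Hence $r$ is constant on its support.

(b) Let $v\in L$ vanish outside $s$. In (4), replace $m$ by $m\exp(v)\,t^{1_s}$ and let $t\to0$. If $c\subseteq s$, the mass of $c$ is proportional to $t$. Otherwise it tends to $m(c\setminus s)>0$, which does not depend on $v$. Comparing powers of $t$ gives (b). Comparing leading coefficients shows that
$$F(m)=\prod_{c\in H,\,c\subseteq s}m(c)^{\kappa(c)d(c)}\qquad\text{satisfies}\qquad F(m\exp v)=e^{d(v)}F(m).$$

(c) Take $a\in H$ with $a\subsetneq s$. The scalings $m\mapsto m\exp(t1_a)$, $t\in\mathbb R$, multiply $F$ by constants. They therefore permute the irreducible factors of its reduced numerator and denominator, up to scalars. The group $\mathbb R$ has no nontrivial finite quotient, so each factor is preserved. This means that $1_a$ is constant along each of them.

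As $1_a$ is not constant on $s$, it is nonconstant along some irreducible factor $g$ of $f_s$. So $g$ cancels in $F$, and it divides $f_b$ for some $b\in H$ with $b\subsetneq s$.

Write $f_s=gg'$, $I=S(g)$ and $J=S(g')$. Then $s=I\times J$ and $b=I\times J_1$ for some $J_1$. The function $1_a$ is additive, takes only two values and depends on the first coordinate. It therefore does not depend on the second, and $a=I_1\times J$. Every $m\in M(\mathcal A)$ has rank one on $s$, so $a,b,s$ is a Fisher triple. □

## C Proof of the main implication

### C.1 The form of a rational ratio

The first lemma is a version of the Horn parametrization of Kapranov (1991) and Huh (2014).

**Lemma C.1.** *Let $\varphi$ be either $\psi$ or $\hat m_1$, and suppose that it is rational. Then*
$$\varphi(n)(\omega)=\lambda_\omega\prod_{r\in R}n(r)^{r(\omega)},$$
*where $R\subset L_1$ is a finite set of pairwise non-proportional integer-valued functions, and $n(r)\ne0$ for positive $n$. If $\varphi=\hat m_1$, then $\sum_{r\in R}r=1$. If $\varphi=\psi$, then $\sum_{r\in R}r=0$ and $L_1=L_0+\operatorname{span}R$.*

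*Proof.* The differential $\mathrm d\log\hat m_i$ takes values in $L_i$. So the likelihood equations give
$$n(\mathrm d\log\hat m_i)=\hat m_i(\mathrm d\log\hat m_i)=\mathrm d\,n(\Omega).$$
Thus the form $n(\mathrm d\log\varphi)$ has no poles.

Let $g$ be an irreducible complex polynomial occurring in $\varphi$, and let $r(\omega)$ be its exponent in the component $\omega$. Up to a form regular along $g=0$, we have $n(\mathrm d\log\varphi)=n(r)\,\mathrm dg/g$. So $g$ divides the nonzero linear form $n(r)$, which gives the product formula.

Since $\varphi$ depends only on $n_{L_1}$, each $r$ lies in $L_1$. Since $\varphi$ is finite and positive on positive tables, no hyperplane $n(r)=0$ meets them. The sums follow from homogeneity. The last claim follows from $\log\hat m_1=\log\hat m_0+\log\psi$, because $\hat m_1$ ranges over $M(L_1)$. □

Suppose that $\psi$ is rational, and put $R_*=R\setminus L_0$. For $m\in M(L_1)$ we have $\psi(m)=m/\hat m_0(m)$. Hence every integer vector $d\in L_0^\perp$ satisfies
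$$m^d=\mathrm{const}\cdot\prod_{r\in R_*}m(r)^{d(r)},\qquad m\in M(L_1).\tag{5}$$
We can choose $d$ with $d(r)\neq0$ for all $r\in R_*$, and then lemma B.3 applies.

**Lemma C.2.** *Suppose that $\psi$ is rational. Let $m\in M(L_0)$, and let $d\in L_0^\perp\otimes\mathbb C$ satisfy $(m+d)(r)\ne0$ for $r\in R_*$. Put $m'=m\,\psi(m+d)$.*

*(a) $m'_{L_1}=(m+d)_{L_1}$.*

*(b) If $(m'/m)^{d'}=1$ for all integer $d'\in L_0^\perp$, then $d_{L_1}=0$.*

*Proof.* For small real $d$ we have $\hat m_0(m+d)=m$, so $m'=\hat m_1(m+d)$. This proves (a), which is a rational identity in $d$.

Under the assumption in (b), $m'\in w\exp(L_0\otimes\mathbb C)$. The identity $\psi=1$ on $M(L_0)$ extends analytically to this set, wherever the linear forms are nonzero. By (a), $\psi(m+d)=\psi(m')=1$. So $m'=m$, and (a) gives $d_{L_1}=0$. □

**Lemma C.3.** *A paving with a rational estimate is either saturated or admits a Fisher step.*

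*Proof.* Apply lemma C.1 to $\hat m$. Since $\hat m(m)=m$ on the model, (4) holds for a generic integer $d$. If there is no Fisher step, lemma B.3 shows that all $r$ are indicators. They sum to 1, so their events partition $\Omega$. On each such event $c$ we have $m(\omega)=\lambda_\omega m(c)$ throughout the model. As the paving is separating, each $c$ is a single cell. □

### C.2 The derived table

**Proposition C.4.** *Let $L_0=L(\mathcal A)\subsetneq L_1$. Suppose that $\psi$ is rational and that $R_*=\{1_h\mid h\in H\}$ for a set $H$ of events. Then some Fisher step leads from $\mathcal A$ to a paving $\mathcal A'$ with $L(\mathcal A')\subseteq L_1$.*

*Proof.* Let $m\in M(\mathcal A)$. Since $\psi(m)=1$, lemma C.2(a) becomes the polynomial identity
$$\sum_\omega u(\omega)m(\omega)\prod_{h\ni\omega}\Big(1+\frac{d(h)}{m(h)}\Big)=m(u)+d(u),\qquad u\in L_1,\ d\in L_0^\perp\otimes\mathbb C.\tag{6}$$
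Its linear part in $d$ says that
$$u-\sum_{h\in H}m(u\mid h)1_h\in L_0,\qquad u\in L_1.\tag{7}$$
Define $\pi(n)=(n(h))_{h\in H}$ and
$$D=\Big\{\gamma\in\mathbb R^H\ \Big|\ \sum_h\gamma_h1_h\in L_0\Big\}=\pi(L_0^\perp)^\perp .$$
By lemma C.1, $H$ is nonempty and $D$ contains the constants. Also $D\ne\mathbb R^H$, because $1_h\notin L_0$.

*Step 1. The space $D$ is that of a separating paving on $H$.*

Choose an injective $\theta\in L_0$, and let $\omega_h$ maximize $\theta$ on $h$. Put $m=w\exp(t\theta)$ in (7) and let $t\to\infty$. This gives $u-\sum_hu(\omega_h)1_h\in L_0$. Hence $D$ contains the 0/1 vectors
$$(1_a(\omega_h))_h,\quad a\in\mathcal A\cup\{\Omega\},\qquad\text{and}\qquad o_{h'}=(1_{h'}(\omega_h)-\delta_{hh'})_h,\quad h'\in H.$$
They span $D$. Indeed, for $\gamma\in D$ the function $u=\sum\gamma_h1_h$ lies in $L_0$, and $\gamma=(u(\omega_h))_h-\sum_{h'}\gamma_{h'}o_{h'}$.

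By (5), $\prod_hm(h)^{d(h)}$ is constant on $M(\mathcal A)$ for every integer $d\in L_0^\perp$. So $\pi$ maps $M(\mathcal A)$ into the model
$$\tilde M=\pi(w)\exp(D).$$
If $D$ does not separate $h$ and $h'$, then $f_h$ and $f_{h'}$ are proportional, so $h=h'$.

*Step 2. The model $\tilde M$ has a rational estimate.*

Let $T=\pi(w)\exp(D\otimes\mathbb C)$, a translate of an algebraic torus. Let $\mu(p)=p_D$ be the margin map from $T$ to the dual of $D\otimes\mathbb C$. At a positive point the differential of $\mu$ is positive definite, so $\mu$ is a local isomorphism there and has finite degree. It suffices to show that the degree is one.

Choose $m\in M(\mathcal A)$ such that $m(u)\ne0$ for every nonzero integer-valued $u\in L_0$. This excludes countably many hypersurfaces. Put $p_0=\pi(m)$.

Suppose that the degree exceeds one. Restrict $\mu$ to the preimage of a generic line through $\mu(p_0)$ and take Puiseux expansions. We obtain two distinct meromorphic arcs in $T$ with the same image $\eta(\varepsilon)$, where $\eta$ is holomorphic and $\eta(0)=\mu(p_0)$. We show that any such arc $p(\varepsilon)$ tends to $p_0$. This contradicts the local injectivity of $\mu$ at $p_0$.

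Let $\nu_h$ be the order of $p_h(\varepsilon)$ at zero. The vector $\dot p/p$ lies in $D\otimes\mathbb C$, so its residue $\nu$ lies in $D$. Moreover,
$$\eta(\varepsilon)(\dot p/p)=\sum_h\dot p_h$$
is a derivative and has residue zero. Thus $\sum_h\nu_hm(h)=0$. (Linear conditions of this kind on escaping solutions appear in Sattelberger and van der Veer 2023.) By the choice of $m$,
$$\sum_h\nu_h1_h=0 .$$

Suppose that $\nu\ne0$, and put $H_+=\{h\mid\nu_h>0\}$. Then some $h'$ has $\nu_{h'}<0$, and every cell of $h'$ belongs to a member of $H_+$.

Now $p(\varepsilon)-p_0$ tends to zero modulo the subspace $\pi(L_0^\perp\otimes\mathbb C)$, while $p_h(\varepsilon)\to0$ for $h\in H_+$. The projection of this subspace to the coordinates in $H_+$ is closed. Hence some $d\in L_0^\perp\otimes\mathbb C$ satisfies
$$d(h)=-m(h),\qquad h\in H_+ .$$
Take $u=1_{h'}$ in (6) and cancel the polynomial factor $1+d(h')/m(h')$. This gives the identity
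$$\sum_{\omega\in h'}m(\omega)\prod_{h\ni\omega,\ h\ne h'}\Big(1+\frac{d(h)}{m(h)}\Big)=m(h'),$$
an invariance of the type found by Gordan and Noether (1876). For our $d$ every term on the left vanishes, which is absurd.

So $\nu=0$. Then $p(0)\in T$, and $p(0)=\pi(m+d)$ for some $d\in L_0^\perp\otimes\mathbb C$. With $m'$ as in lemma C.2, every integer $d'\in L_0^\perp$ satisfies
$$(m'/m)^{d'}=\prod_h\big(p_h(0)/m(h)\big)^{d'(h)}=1,$$
because both $p(0)$ and $p_0$ lie in $T$. Lemma C.2(b) gives $p(0)=p_0$, as required.

*Step 3. A Fisher step of $\tilde M$ gives one of $\mathcal A$.*

By lemma C.3, the model $\tilde M$ has a Fisher triple. By (3) it consists of an array $(h_{ij})_{i\in I,j\in J}$ of distinct members of $H$, with subarrays $I_1\times J$ and $I\times J_1$. Every element of $D$ is additive on the array, and $(m(h_{ij}))$ has rank one for $m\in M(\mathcal A)$.

We claim that the $h_{ij}$ are disjoint events in $\Omega$. Fix $m\in M(\mathcal A)$ and indices $i\ne i'$, $j\ne j'$. Put $h'=h_{i'j'}$ and
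$$\xi=m(1_{h'}\mid h_{ij'}),\qquad\zeta=m(1_{h'}\mid h_{i'j}).$$
The product structure in lemma B.2 gives $m(1_{h'}\mid h_{ij})=\xi\zeta$. By (7), the vector $(m(1_{h'}\mid h)-\delta_{hh'})_h$ lies in $D$. Its additivity gives $\xi\zeta=\xi+\zeta$. Since $\xi,\zeta\in[0,1]$, both vanish, and the claim follows.

Let $s,a,b$ be the unions of the $h_{ij}$ over $I\times J$, $I_1\times J$ and $I\times J_1$. By disjointness and the definition of $D$, they are marginal in $\mathcal A$. By the rank condition they form a Fisher triple. Finally, $a\wedge b$ is a disjoint union of members of $H$, so its indicator lies in $L_1$. □

### C.3 Proof that (i) implies (iv)

By (5) and lemma B.3(a), every element of $R_*$ is a multiple of an indicator. Since $L_1=L_0+\operatorname{span}R_*$, we have $L_1=L(\mathcal B)$ for a paving $\mathcal B$.

Take Fisher steps from $\mathcal B$, in any way, until none is possible. The process ends because the dimension rises. Call the result $\mathcal C$. By proposition 2.1, the ratio $\psi$ for the pair $(\mathcal A,\mathcal C)$ is rational.

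Apply lemma B.3 to the paving $\mathcal C$ and the identity (5) for this pair. As $\mathcal C$ admits no Fisher step, all elements of $R_*$ are indicators. Unless $L(\mathcal A)=L(\mathcal C)$, proposition C.4 gives a Fisher step from $\mathcal A$ to some $\mathcal A'$ with $L(\mathcal A')\subseteq L(\mathcal C)$. The ratio for $(\mathcal A',\mathcal C)$ is again rational, so we can repeat the argument until $\mathcal C$ is reached. □

## D Proofs of the remaining theorems

### D.1 Proof of theorem 3.2

Sufficiency is proposition 2.1. Conversely, suppose that (1) holds. Let $H$ be the set of events with $\kappa(c)\ne0$ that are not marginal in $\mathcal A$.

The integer vectors in $L_0^\perp$ induce an infinite cyclic group of functionals on $L_1$. Let $d$ induce a generator, and put $k_c=\kappa(c)d(c)$ for $c\in H$. These integers are nonzero. By lemma C.1 and the identity $\psi=1$ on $M(\mathcal A)$,
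$$\sum_{c\in H}k_c=0,\qquad\prod_{c\in H}m(c)^{k_c}=1,\quad m\in M(\mathcal A).\tag{8}$$

For generic $m\in M(\mathcal A)$ the numbers $d(c)/m(c)$, $c\in H$, are distinct. For complex $t$ put $m_t=m\,\psi(m+td)$. Then
$$\tau(t)=(m_t/m)^d=\prod_{c\in H}\Big(1+t\frac{d(c)}{m(c)}\Big)^{k_c}$$
is a rational function of degree $k=\frac12\sum|k_c|$. By lemma C.2(b), the only finite solution of $\tau(t)=1$ is $t=0$.

This solution is simple. Indeed, let $v\in L_1$ be the derivative of $\log m_t$ at zero. By lemma C.2(a), $m(uv)=d(u)$ for all $u\in L_1$. So $v\neq0$ and $\tau'(0)=d(v)=m(v^2)>0$. It follows that $k\geq1$ and that $\tau-1$ vanishes to order $k-1$ at infinity.

Suppose that $k\ge3$. Then the coefficient of $1/t$ in $\log\tau$ vanishes, so $\sum_{c\in H}\kappa(c)m(c)=0$ for generic $m$. Hence $\sum_{c\in H}\kappa(c)1_c=0$. But then $m_t$ stays bounded as $t\to\infty$, contrary to lemma C.2(a). So $k\le2$.

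The polynomials $f_c$ of the model $M(\mathcal A)$ are squarefree and pairwise non-proportional. Therefore (8) must read
$$m(c_{11})m(c_{22})=m(c_{12})m(c_{21}),$$
with four distinct events, and $|\kappa(c)|=|d(c)|=1$ on $H$.

By lemma B.3(b), applied to $\mathcal B$ and (5), each member of $H$ contains an odd number of members of $H$, itself included. By the product structure in lemma B.2, one that contains three contains all four. So all four are minimal, and $\kappa=1$ on $H$. Proposition C.4 now gives the Fisher step. □

### D.2 Proof of theorem 4.1

Suppose that the test has closed form. By theorem 3.2 it is a Fisher step, with events $c_{ij}$. Choose an integer $d\in L(\mathcal A')^\perp$ with $d(c_{11})\ne0$. Then $d(c_{ij})=(-1)^{i+j}d(c_{11})$, and on $M(\mathcal B)$
$$\prod_{i,j}m(c_{ij})^{d(c_{ij})}=m^d=\prod_{c\in\mathcal B}m(c)^{d(c)}\prod_{\text{blocks }\beta}m(\beta)^{-d(\beta)} .$$
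The first equality comes from proposition 2.1, and the second from independence within blocks.

The $\mathcal B$-margin ranges over an open set, so both sides have the same linear factors with the same exponents. A block cannot be one of the $c_{ij}$, since its two exponents would have opposite signs. Hence $d(\beta)=0$ for every block, and the $c_{ij}$ are exactly the members of $\mathcal B$ with $d(c)\ne0$. In particular the two rows of a block occur together, with opposite signs, and so do its two columns.

Under independence, $m(i,j)=x_iy_j$, the odds ratio of the four $c_{ij}$ must be identically one. A pair of block rows contributes a factor $x_i/x_{i'}$. A pair of block columns contributes $y_j/y_{j'}$, and a diagonal cell contributes $(x_iy_i)^{\pm1}$. There are three cases.

- Two pairs cannot cancel, because no two blocks have the same rows or the same columns.
- Two diagonal cells involve both $x$ and $y$, so one pair cannot cancel them.
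- Four distinct diagonal cells cannot cancel each other.

This contradiction proves the first assertion. The others follow, since decomposable models have rational estimates (Eriksen 2005, theorem 4.1) and the last step of a chain to $\mathcal B$ would have closed form. □

### D.3 Proof of theorem 4.2

*Sufficiency.* Write $\hat m_U$ for the estimate in the $U$-marginal table under the model induced on $U$. For a decomposition of $V$,
$$\hat m=\hat m_{U_1\cup U_0}\,\hat m_{U_2\cup U_0}/n_{U_0},$$
where $n_{U_0}$ is the observed marginal table (Lauritzen 1996, chapter 4). Every prime set lies in exactly one of $U_1\cup U_0$ and $U_2\cup U_0$. By induction, $\hat m$ is a rational function times the product of the $\hat m_U$ over the maximal prime sets $U$. Under the stated condition this product is the same for $\Delta$ and $\Delta'$, so $\psi$ is rational.

*Necessity.* We need two observations.

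First, if the variables in $U_0$ are constant on a nonempty marginal event $c$, then $U_0\in\Delta$. To see this, fix the other variables at their values in some cell of $c$. Then $1_c$ becomes a point mass, whose mixed difference over $U_0$ is nonzero. This difference vanishes for every function of $\omega_F$ with $F\not\supseteq U_0$.

Second, if $V$ is prime, then the polynomials of two distinct nonempty marginal events $c,c'$ have only monomial common factors. Suppose instead that $f_c=gg'$ and $f_{c'}=gg''$ with $|S(g)|\ge2$. Consider the set of cells
$$c\cup c'=S(g)\times\big(S(g')\cup S(g'')\big).$$
Both factors have at least two elements, and each generating indicator depends on at most one coordinate. Two disjoint events cannot depend nontrivially on different coordinates. So for $F\in\Delta$, the value $\omega_F$ depends on at most one coordinate.

Let $U_1$ and $U_2$ be the sets of variables that vary with the first and the second coordinate, and let $U_0$ be the rest. Then $U_1,U_2$ are nonempty and no member of $\Delta$ meets both. By the first observation $U_0\in\Delta$. This is a decomposition of $V$, a contradiction.

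By the remark after (3), it follows that a model for which $V$ is prime admits no Fisher step.

Now suppose that the test has closed form, and let $U$ be prime for $\Delta$ or $\Delta'$. Fix a level of each variable outside $U$. If a table is supported on this slice, so is every table with the same margins. The function $K$ for the models induced on $U$ is therefore a restriction of (1), and it is a hypergeometric term. So we may assume that $U=V$. By the first observation, it suffices to show that $L_0=L_1$.

If $V$ is prime for $\Delta$, no Fisher step leaves $\mathcal A$, and theorem 3.1(iv) gives $L_0=L_1$.

If $V$ is prime for $\Delta'$, then $\mathcal C=\mathcal B$. Suppose that $L_0\ne L_1$, and let $c_{ij}$ be the events of the last Fisher step from $\mathcal A$ to $\mathcal B$. By (5), a product of nonzero powers of the four $f_{c_{ij}}$ is a monomial on $M(\mathcal B)$. By the second observation each $f_{c_{ij}}$ is itself a monomial. So a single cell is marginal in $\mathcal B$, and the first observation gives $V\in\Delta'$. This contradicts primality. □
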